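\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A Short Proof for Weak Sharp Solutions]{A Short Proof of the
Characterization of Weak Sharp Solutions for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Variational inequalities; Weak sharp solutions; Error bounds;
Finite termination; Proximal point method; Gradient projection method.}
\subjclass[2020]{49J40; 90C33; 47J20}

\begin{abstract}
Al-Homidan, Ansari and Nguyen characterized weak sharpness of the solution
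set of a variational inequality by an error bound that involves no gap
function. We prove their theorem by one chain of four elementary
inequalities. The chain needs no approximating sequences, no separating
hyperplane and no continuity of the mapping. We also derive their finite
termination theorems, with the same iteration bounds, from a single
estimate. An example in $\R^3$ shows that, for these termination theorems,
the existence of a uniform modulus of sharpness has to be assumed.
\end{abstract}

\maketitle

\section{Introduction}

Weak sharp minima were studied by Burke and Ferris \cite{BF93}, who described
them by means of tangent and normal cones, and in infinite dimensions by
Burke and Deng \cite{BD02}. Patriksson \cite{P93} and Marcotte and Zhu
\cite{MZ98} carried the cone condition over to variational inequalities. It
was related to error bounds for the dual gap function in \cite{MZ98,WW04} and
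for the primal gap function in \cite{LW16}. Al-Homidan, Ansari and Nguyen
\cite[Theorem 3.1]{AAN17} dispensed with gap functions. For a continuous
pseudomonotone$^+$ mapping $F$ on a closed convex set $X$, they proved that
the solution set $X^*$ is weakly sharp exactly when
$\ip{F(P_{X^*}(x))}{x-P_{X^*}(x)}$ is bounded below on $X$ by a positive
multiple of $\dist(x,X^*)$. They went on to prove that several algorithms
terminate finitely. Related characterizations appear in
\cite{IJT17,L18,W18}.

The purpose of this note is to simplify the proof of that theorem. Its
substantial half leads from the error bound to the cone condition. The proof
in \cite{AAN17}, modelled on \cite{MZ98}, approximates a tangent vector by
feasible directions, estimates distances to a hyperplane, and passes to the
limit in difference quotients of the projection. We show instead that a
certain vector is normal to $X$, straight from the definition of the normal
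cone, and take one inner product. We then treat the remaining theorems of
\cite{AAN17}, correcting one point about their hypotheses
(Example~\ref{EX}). Apart from the basic property \eqref{PR} of projections,
everything we use is proved below.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with closed unit ball $\B$, and
$C^\circ=\{w\in H:\ip{w}{v}\le0 \text{ for all } v\in C\}$ is the polar of
$C\subset H$. For a nonempty closed convex set $C$ and $x\in C$, the tangent
and normal cones are
\[
T_C(x)=\operatorname{cl}\bigcup_{\lambda>0}\lambda(C-x),\qquad
N_C(x)=T_C(x)^\circ=(C-x)^\circ .
\]
The two polars agree because a closed half-space bounded by a hyperplane
through $0$ contains $T_C(x)$ as soon as it contains $C-x$. The projection
$P_C$ of $H$ onto $C$ is characterized by
\begin{equation}\label{PR}
q=P_C(x)\iff q\in C \text{ and } x-q\in N_C(q).
\end{equation}

Fix a nonempty closed convex set $X\subset H$ and a mapping $F:X\to H$. The
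\emph{variational inequality problem} (VIP) asks for $p\in X$ with
\[
\ip{F(p)}{x-p}\ge0\quad\text{for all } x\in X .
\]
Its solution set $X^*$ is always assumed to be nonempty.

\begin{Definition}
With $x,y$ ranging over $X$, the mapping $F$ is called
\begin{itemize}
\item[(a)] \emph{monotone} if $\ip{F(y)-F(x)}{y-x}\ge0$;
\item[(b)] \emph{pseudomonotone} if $\ip{F(x)}{y-x}\ge0$ implies
$\ip{F(y)}{y-x}\ge0$;
\item[(c)] \emph{strongly pseudomonotone} with modulus $\mu>0$ if
$\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge\mu\|y-x\|^2$;
\item[(d)] \emph{pseudomonotone$^+$} if it is pseudomonotone, and
$\ip{F(x)}{y-x}\ge0=\ip{F(y)}{y-x}$ implies $F(x)=F(y)$.
\end{itemize}
\end{Definition}

The next fact is standard and is quoted without proof in \cite{AAN17}. We
include the argument, whose first part is Minty's.

\begin{Lemma}\label{STD}
If $F$ is continuous and pseudomonotone$^+$, then $X^*$ is closed and convex,
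and $F$ is constant on $X^*$.
\end{Lemma}

\begin{proof}
The set $\{p\in X:\ip{F(y)}{y-p}\ge0\text{ for all }y\in X\}$ is closed and
convex, and it contains $X^*$ by pseudomonotonicity. Taking $y=p+t(x-p)$ with
$x\in X$, dividing by $t$ and letting $t\downarrow0$ shows that it equals
$X^*$. For $p,q\in X^*$ we have $\ip{F(p)}{q-p}\ge0$. So $\ip{F(q)}{q-p}$ is
nonnegative by (b), and it is nonpositive since $q\in X^*$. By (d),
$F(p)=F(q)$.
\end{proof}

\section{Weak Sharp Solutions}

Let $X^*$ be closed and convex. As in \cite{AAN17}, this is implicit whenever
we speak of weak sharpness. Write $P=P_{X^*}$, and let
$D(p)=T_X(p)\cap N_{X^*}(p)$ for $p\in X^*$. Following \cite{MZ98}, $X^*$ is
\emph{weakly sharp} if
\begin{equation}\label{WS}
-F(x^*)\in\operatorname{int}\bigcap_{p\in X^*}D(p)^\circ
\quad\text{for all } x^*\in X^*.
\end{equation}
A number $\alpha>0$ is a \emph{modulus} of weak sharpness if
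\begin{equation}\label{MOD}
\ip{F(p)}{v}\ge\alpha\|v\|\quad\text{for all } p\in X^*,\ v\in D(p).
\end{equation}
Since $\max_{b\in\B}\ip{\alpha b-F(p)}{v}=\alpha\|v\|-\ip{F(p)}{v}$,
condition \eqref{MOD} says that $\alpha\B-F(p)\subset D(p)^\circ$ for each
$p\in X^*$. Thus, \emph{if $F$ is constant on $X^*$, then $X^*$ is weakly
sharp if and only if it has a modulus.}

The following statement contains \cite[Theorem 3.1]{AAN17}.

\begin{Theorem}\label{MAIN}
Let $F$ be continuous and pseudomonotone$^+$. More generally, suppose only
that $X^*$ is closed and convex and that $F$ is constant on $X^*$. Then $X^*$
is weakly sharp if and only if, for some $\alpha>0$,
\begin{equation}\label{EB}
\ip{F(Px)}{x-Px}\ge\alpha\dist(x,X^*)\quad\text{for all } x\in X.
\end{equation}
The constants $\alpha>0$ satisfying \eqref{EB} are exactly the moduli.
\end{Theorem}

\begin{proof}
By Lemma~\ref{STD} we may work under the general hypothesis. Let $c$ be the
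value of $F$ on $X^*$. It suffices to show that \eqref{MOD} and \eqref{EB}
are equivalent.

For $x\in X$ we have $x-Px\in D(Px)$ by \eqref{PR}. So \eqref{MOD} implies
\eqref{EB}.

Now assume \eqref{EB}, and take $p\in X^*$ and a unit vector $v\in D(p)$. For
every $x\in X$,
\begin{equation}\label{CH}
\alpha\ip{v}{x-p}\le\alpha\ip{v}{x-Px}\le\alpha\|x-Px\|
\le\ip{c}{x-Px}\le\ip{c}{x-p}.
\end{equation}
The four steps use, in order, $\ip{v}{Px-p}\le0$ (as $v\in N_{X^*}(p)$), the
Cauchy--Schwarz inequality, \eqref{EB}, and $\ip{c}{Px-p}\ge0$ (as $p$ solves
the VIP). The two ends of \eqref{CH} say that $\alpha v-c\in N_X(p)$. Since
$v\in T_X(p)$, it follows that $\ip{\alpha v-c}{v}\le0$, that is,
$\ip{c}{v}\ge\alpha$. By homogeneity, \eqref{MOD} holds.
\end{proof}

\begin{Remark}
The closest earlier work concerns convex programs. Under \eqref{EB}, $X^*$ is
a set of weak sharp minima of the linear function $\ip{c}{\cdot}$ on $X$, so
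the converse above could also be deduced from \cite[Theorem 2.6]{BF93} in
$\R^n$, or from \cite{BD02}. In particular, the intermediate step
$\alpha v\in c+N_X(p)$ is an instance of the normal cone inclusion of those
papers, and the idea of that inclusion is theirs. Their general theory rests
on directional derivatives and on the subdifferential of the distance
function. The point here is that \eqref{CH} verifies the inclusion without
either, and that the inclusion alone replaces the whole approximation
argument of \cite{AAN17}. That argument is still used in later work, for
example in \cite[Theorem 3.1]{SV23}.
\end{Remark}

The second characterization, \cite[Theorem 3.2]{AAN17}, reduces to the first.

\begin{Theorem}\label{SEC}
Let $X^*$ be closed and convex, let $\alpha>0$, and consider the inequality
\begin{equation}\label{EB2}
\ip{F(x)}{x-Px}\ge\alpha\dist(x,X^*)\quad\text{for all } x\in X.
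\end{equation}
\begin{itemize}
\item[{\rm(a)}] If $F$ is monotone and $X^*$ has modulus $\alpha$, then
\eqref{EB2} holds.
\item[{\rm(b)}] If $F$ is continuous on $X$ and constant on $X^*$, and
\eqref{EB2} holds, then $X^*$ is weakly sharp with modulus $\alpha$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $x\in X$ and $q=Px$.

(a) Since $x-q\in D(q)$, we have
$\alpha\|x-q\|\le\ip{F(q)}{x-q}\le\ip{F(x)}{x-q}$.

(b) For $0<t\le1$, the point $x_t=q+t(x-q)\in X$ satisfies $Px_t=q$ by
\eqref{PR}. So \eqref{EB2} at $x_t$ reads
$\ip{F(x_t)}{x-q}\ge\alpha\|x-q\|$. Letting $t\downarrow0$ gives \eqref{EB},
and Theorem~\ref{MAIN} applies.
\end{proof}

In \cite{AAN17} it is asserted that \eqref{WS} always yields a modulus, and
the proofs for monotone mappings start from that modulus. The assertion is
correct when $F$ is constant on $X^*$, so Theorem 3.1 there is unaffected. It
is false in general.

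\begin{Example}\label{EX}
Let $C=\{(s,u)\in\R^2:s>0,\ su\ge1\}$, $X=C\times[0,\infty)$ and
$F(s,u,t)=(-t,0,s)$. The set $X$ is closed and convex, and $F$ is linear and
skew, hence monotone. Points of $X$ with $t=0$ solve the VIP. Points with
$t>0$ do not, as testing with $(s,u,0)$ shows. So $X^*=C\times\{0\}$.
Because $T_C(y)\cap N_C(y)=\{0\}$ for $y\in C$, every $D(p)$ is the ray
$\{(0,0)\}\times[0,\infty)$, whose polar is $\R^2\times(-\infty,0]$. The
vector $-F(s,u,0)=(0,0,-s)$ is interior to this half-space, so \eqref{WS}
holds. However, the points $x_k=(k^{-1/2},k^{1/2},k^{-1/2})\in X\setminus X^*$
satisfy
\[
\ip{F(x_k)}{x_k-Px_k}=\ip{F(Px_k)}{x_k-Px_k}=k^{-1/2}\dist(x_k,X^*).
\]
Hence no $\alpha>0$ satisfies \eqref{MOD}, \eqref{EB} or \eqref{EB2}.
\end{Example}

\section{Finite Termination Property}

In this section \emph{$F$ is monotone, and $X^*$ is closed and convex and has
modulus $\alpha>0$}. This is the hypothesis that the proofs in
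\cite[Section 4]{AAN17} use. Everything rests on the next estimate, whose
prototype for convex functions is due to Ferris \cite{F91}.

\begin{Lemma}\label{GAP}
If $x\in X\setminus X^*$ and $w\in F(x)+N_X(x)$, then $\|w\|\ge\alpha$.
\end{Lemma}

\begin{proof}
By Theorem~\ref{SEC}(a) and $\ip{w-F(x)}{Px-x}\le0$,
\[
0<\alpha\|x-Px\|\le\ip{F(x)}{x-Px}\le\ip{w}{x-Px}\le\|w\|\,\|x-Px\|.
\qedhere
\]
\end{proof}

\begin{Theorem}[{\cite[Theorem 4.2]{AAN17}}]\label{ABS}
A sequence $\{x_k\}$ in $X$ lies in $X^*$ from some index on if and only if
$P_{T_X(x_k)}(-F(x_k))\to0$.
\end{Theorem}

\begin{proof}
Let $x\in X$, $T=T_X(x)$ and $z=P_T(-F(x))$. If $x\in X^*$, then
$-F(x)\in T^\circ=N_T(0)$, so $z=0$ by \eqref{PR}. In any case $z+T\subset T$,
since $T$ is a convex cone, so \eqref{PR} gives $-F(x)-z\in T^\circ=N_X(x)$.
Thus $-z\in F(x)+N_X(x)$, and $\|z\|\ge\alpha$ if $x\notin X^*$, by
Lemma~\ref{GAP}. Apply these two facts to each $x_k$.
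\end{proof}

\subsection{Proximal Point Method}

Given step sizes $\gamma_n>0$ and errors $e_n\in H$, the method of
Rockafellar \cite{R76} produces a sequence with
\begin{equation}\label{PPA}
x_{n+1}=P_X\bigl(x_n-\gamma_nF(x_{n+1})+e_n\bigr),\qquad n\ge1.
\end{equation}
By \eqref{PR}, $(x_n-x_{n+1}+e_n)/\gamma_n\in F(x_{n+1})+N_X(x_{n+1})$. This
has two consequences. First, by Lemma~\ref{GAP},
\begin{equation}\label{STEP}
x_{n+1}\notin X^*\quad\Longrightarrow\quad
\|x_n-x_{n+1}+e_n\|\ge\alpha\gamma_n .
\end{equation}
Second, for $p\in X^*$ and $s_n=\|x_n-x_{n+1}\|$,
\begin{equation}\label{FEJ}
\begin{aligned}
\|x_n-p\|^2-\|x_{n+1}-p\|^2
&=s_n^2+2\ip{x_n-x_{n+1}}{x_{n+1}-p}\\
&\ge s_n^2+2\ip{\gamma_nF(x_{n+1})-e_n}{x_{n+1}-p}.
\end{aligned}
\end{equation}

\begin{Theorem}[{\cite[Theorem 4.4]{AAN17}}]\label{INEX}
Let $\{x_n\}$ satisfy \eqref{PPA}. If $\liminf\gamma_n>0$, $\|e_n\|\to0$ and
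$\|x_{n+1}-x_n\|\to0$, then $x_n\in X^*$ from some index on.
\end{Theorem}

\begin{proof}
The inequality in \eqref{STEP} fails for all large $n$.
\end{proof}

\begin{Remark}
Condition \eqref{WS} cannot replace the modulus in Theorems~\ref{SEC}(a),
\ref{ABS} and \ref{INEX}. For the first, see Example~\ref{EX}. In that
example $x_k\notin X^*$ although $F(x_k)\to0$, and hence
$P_{T_X(x_k)}(-F(x_k))\to0$. Moreover $x_{k+1}-x_k\to0$, and \eqref{PPA}
holds with $\gamma_k=1$ and $e_k=x_{k+1}-x_k+F(x_{k+1})\to0$.
\end{Remark}

\subsection{Exact Proximal Point Method}

We say that $\{x_n\}$ \emph{terminates in $\ell$ iterations} if
$x_n=x_{\ell+1}\in X^*$ for all $n>\ell$. This theorem and the next use the
counting argument of \cite{AAN17}.

\begin{Theorem}[{\cite[Theorem 4.6]{AAN17}}]\label{EXACT}
Let $\{x_n\}$ satisfy \eqref{PPA} with $e_n=0$ and $\gamma_n\ge a>0$. Then it
terminates in $\ell$ iterations for some
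\[
\ell\le\frac{\dist(x_1,X^*)^2}{a^2\alpha^2}+1 .
\]
\end{Theorem}

\begin{proof}
For $p\in X^*$, monotonicity gives $\ip{F(x_{n+1})}{x_{n+1}-p}\ge0$, so by
\eqref{FEJ}
\[
s_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2 .
\]
If $x_n\in X^*$, the choice $p=x_n$ shows that $x_{n+1}=x_n$. If
$x_2,\dots,x_{m+1}\notin X^*$, then $s_1,\dots,s_m\ge a\alpha$ by
\eqref{STEP}, and summing with $p=Px_1$ gives
$ma^2\alpha^2\le\dist(x_1,X^*)^2$. Take $\ell=m+1$ for the largest such
$m\ge0$.
\end{proof}

\subsection{Gradient Projection Method}

The iteration
\begin{equation}\label{GPM}
x_1\in X,\qquad x_{n+1}=P_X\bigl(x_n-\gamma_nF(x_n)\bigr)
\end{equation}
is \eqref{PPA} with $e_n=\gamma_n(F(x_{n+1})-F(x_n))$.

\begin{Theorem}[{\cite[Theorem 4.9]{AAN17}}]
Suppose in addition that $F$ is $L$-Lipschitz, with $L>0$, and strongly
pseudomonotone with modulus $\mu$, so that $X^*=\{x^*\}$. If
$L^2/(2\mu)\le\gamma_n\le\sigma<1$ for all $n$, then \eqref{GPM} terminates
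in $\ell$ iterations for some
\[
\ell\le\frac{\|x_1-x^*\|^2(2\mu+L^3)^2}{(1-\sigma^2)\alpha^2L^4}+1 .
\]
\end{Theorem}

\begin{proof}
Put $r_n=\|x_n-x^*\|$. We have $\|e_n\|\le\gamma_nLs_n$,
$\ip{F(x_{n+1})}{x_{n+1}-x^*}\ge\mu r_{n+1}^2$ and $2\gamma_n\mu\ge L^2$. So
\eqref{FEJ} yields
\begin{align*}
r_n^2-r_{n+1}^2
&\ge s_n^2+L^2r_{n+1}^2-2\gamma_nLs_nr_{n+1}\\
&=(1-\gamma_n^2)s_n^2+(Lr_{n+1}-\gamma_ns_n)^2\ge(1-\sigma^2)s_n^2 .
\end{align*}
In particular, $x_n=x^*$ implies $x_{n+1}=x^*$. If $x_{n+1}\ne x^*$, then
\eqref{STEP} gives $(1+\gamma_nL)s_n\ge\alpha\gamma_n$, whence
\[
s_n\ge\frac{\alpha}{\gamma_n^{-1}+L}\ge\delta:=\frac{\alpha L^2}{2\mu+L^3}.
\]
Summing, we find that $x_2,\dots,x_{m+1}\ne x^*$ forces
$m(1-\sigma^2)\delta^2\le r_1^2$. Take $\ell=m+1$ for the largest such
$m\ge0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAN17} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence
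analysis and weak sharp solutions for variational inequalities,
\emph{Optim. Lett.} 11 (2017). Theorem numbers refer to arXiv:1705.03271.

\bibitem{BD02} J. V. Burke, S. Deng, Weak sharp minima revisited, Part I:
basic theory, \emph{Control Cybernet.} 31 (2002), 439--469.

\bibitem{BF93} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical
programming, \emph{SIAM J. Control Optim.} 31 (1993), 1340--1359.

\bibitem{F91} M. C. Ferris, Finite termination of the proximal point
algorithm, \emph{Math. Program.} 50 (1991), 359--366.

\bibitem{IJT17} A. N. Iusem, A. Jofr\'e, P. Thompson, Incremental constraint
projection methods for monotone stochastic variational inequalities,
arXiv:1703.00272.

\bibitem{L18} Y. Liu, Weakly sharp solutions and finite convergence of
algorithms for a variational inequality problem, \emph{Optimization} 67
(2018), 329--340.

\bibitem{LW16} Y. Liu, Z. Wu, Characterization of weakly sharp solutions of a
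variational inequality by its primal gap function, \emph{Optim. Lett.} 10
(2016), 563--576.

\bibitem{MZ98} P. Marcotte, D. Zhu, Weak sharp solutions of variational
inequalities, \emph{SIAM J. Optim.} 9 (1998), 179--189.

\bibitem{P93} M. Patriksson, \emph{A unified framework of descent algorithms
for nonlinear programs and variational inequalities}, Ph.D. thesis,
Link\"oping University, 1993.

\bibitem{R76} R. T. Rockafellar, Monotone operators and the proximal point
algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{SV23} A. Sultana, S. Valecha, Finite convergence criteria for
normalized Nash equilibrium through weak sharpness and linear conditioning,
arXiv:2302.00961.

\bibitem{W18} Z. Wu, Characterizations of weakly sharp solutions for a
variational inequality with a pseudomonotone mapping, \emph{European J.
Oper. Res.} 265 (2018).

\bibitem{WW04} Z. Wu, S.-Y. Wu, Weak sharp solutions of variational
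inequalities in Hilbert spaces, \emph{SIAM J. Optim.} 14 (2004), 1011--1027.

\end{thebibliography}

\end{document}
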